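# The Maximum Weighted Clique Problem and Random Restarts of Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the Hopfield clique network of Jain and Wysotzki must be restarted in the worst case, when its initial outputs are independent and uniform on $[0,1]$ and no noise is added afterwards. At a sufficiently high constant temperature, finding a maximum clique of a graph of order $n$ takes $n^{n/2}e^{\pm O(n)}$ runs. Approximating it within a factor $R\in[2,n]$ in an unweighted graph takes $(n/R)^{n/3}e^{\pm O(n)}$ runs, which is superexponential whenever $R=o(n)$. Both lower bounds hold on unweighted graphs for all admissible connection weights and all annealing schedules. The published schedule, run down to temperature 1, raises the first count to $n^{n-o(n)}$.

## 1 Introduction

The *maximum weighted clique problem* (MWCP) asks for a heaviest set of mutually adjacent vertices in a graph. Hopfield networks have long served as heuristics for its unweighted case [8]. Jain and Wysotzki [9] proposed an analog network for the general problem, with bounds on the connection weights under which its stable outputs are maximal cliques. Such a clique need not be a good one. The usual remedy is to restart from a random state, and recent solvers based on the same energy function also rely on many starts [2]. The cost of this remedy is determined by the volume of the basins of attraction of the good cliques.

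Earlier negative results do not determine this volume. Approximation within $n^{1-\varepsilon}$ is NP-hard [17], but no hardness assumption can give a superexponential bound, since all maximal cliques can be generated in time $O(3^{n/3})$ [16]. Unconditional lower bounds are known for the Metropolis process on planted cliques [6, 10] and for simulated annealing on worst-case graphs at ratio $n^{1-\varepsilon}$ [5]. The influence of the start on discrete descent is studied in [7]. These processes have at most $2^n$ states, so a uniformly random state is already optimal with probability at least $2^{-n}$. At constant temperature the update rule of [9] is a case of follow-the-regularized-leader, for which [3] gives lower bounds on the time to reach an equilibrium rather than on its quality.

In this paper we show that the analog network can do far worse than guessing a vertex set, and we find by how much. We construct graphs whose good cliques have basins of volume $n^{-\Omega(n)}$, however the weights and the annealing schedule are chosen. We also prove guarantees for all graphs that match these examples up to a factor $e^{O(n)}$. We know of no earlier superexponential bound, or sharp worst-case exponent, for the basins of a clique network.

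Section 2 fixes the terminology. Section 3 describes the network and states the results. Section 4 constructs the hard graphs, Section 5 proves the guarantees, and Section 6 concludes.

## 2 Exact and Approximate Solutions of the MWCP

Let $Z$ be a graph on a set $V$ of $n\ge 6$ vertices with at least one edge. Vertices and edges carry weights $z_{ii},z_{ij}\in(0,1]$, and we assume that the largest vertex weight is 1. For a constant $\alpha_E\in[0,1]$, the *weight* of a clique $C$ is
$$\omega(C)=\sum_{i\in C}z_{ii}+\alpha_E\sum_{i,j\in C,\ i\ne j}z_{ij}.$$
In the notation of [9] this is the case $\alpha_V=\theta^*=1$. The instance is *vertex-weighted* if $\alpha_E=0$. It is *binary* if in addition all weights are 1, so that $\omega(C)=|C|$.

For $R\geq1$, a clique $C$ is an *$R$-approximation* if $R\,\omega(C)\ge\omega(C')$ for all cliques $C'$. Two distinct non-adjacent vertices are *in conflict*, and $A$ denotes the 0-1 matrix of conflicts. By $\deg_E$ and $\deg_I$ we denote the largest number of neighbors and of conflicts of a vertex. For a vector $a$ and a set $X\subseteq V$ we write $a_X=\sum_{i\in X}a_i$. The indicator vector of $X$ is $\chi^X$.

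## 3 Restarting a Hopfield Clique Network

The Hopfield clique network (HCN) of [9] has one unit per vertex and the dynamical rule
$$x_i(t+1)=x_i(t)+\sum_{j\neq i}w_{ij}o_j(t)+\theta_i,\qquad o_i(t)=\min\{1,\max\{0,x_i(t)/\tau_t\}\}.\tag{1}$$
Here $\theta_i=z_{ii}w^+$, and conflicts have weight $w_{ij}=-w^-$. Edges have weight $\alpha_Ez_{ij}w^+$ if $\alpha_E>0$ and weight $w^+$ otherwise. We call the parameters *admissible* if
$$0<w^+\le\frac{2}{n+\deg_I(\deg_E-1)},\qquad w^-\ge \deg_E w^++1,\qquad 1\le\tau_t\le\tau_0 .\tag{2}$$
The first two conditions are the bounds of [9] with equality allowed. The *published setting*, from the appendix of [9], takes equality in both and $\tau_0=n$. It multiplies the temperature by $0.9$ four times and by $0.5$ thereafter, down to a final value which we take to be 1.

A run *terminates in* $F$ if $F$ is a maximal clique and $o(t)=\chi^F$ for all large $t$. No initial state is prescribed in [9]. We take $x(0)=\tau_0u$ with $u$ uniform on $[0,1]^n$, so that $o(0)=u$. Let $P_R(Z)$ be the probability that the run terminates in an $R$-approximation. Then $1/P_R(Z)$ is the expected number of independent runs needed to obtain one.

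From now on all parameters are admissible, and $K$ is a sufficiently large absolute constant.

**Theorem 3.1** *For every $n\geq 6$ the following hold.*

1. *There is a binary graph $Z$ of order $n$ with $P_1(Z)\le (K/n)^{n/2}$ for all admissible parameters.*
2. *For every $R\ge1$ there is a vertex-weighted graph $Z$ of order $n$ with $P_R(Z)\le (K/n)^{n/2}$ whenever $\tau_0\ge nw^-$.*
3. *At any constant temperature $\tau\ge nw^-$, for every weighted graph of order $n$ as in Section 2 and each of its maximal cliques $C$, the run terminates in $C$ with probability at least $(256n)^{-n/2}$.*

With weights, therefore, accepting an approximate solution does not change the exponent. Without weights it does.

**Theorem 3.2** *Let $n\geq 6$ and $1\le R\le n$.*

1. *There is a binary graph $Z$ of order $n$ with $P_R(Z)\le (KR/n)^{n/3}$ for all admissible parameters.*
2. *Let $R\ge1+\delta$ with $0<\delta\le1$. At any constant temperature $\tau\ge nw^-$, every binary graph $Z$ of order $n$ satisfies $P_R(Z)\ge(10^{-6}\delta)^n\,(R/n)^{n/3}$.*

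Thus for $R=1$ and for $R\geq 2$, no schedule improves the worst case over binary graphs by more than a factor $e^{O(n)}$. The published schedule makes it worse, and for $R=1$ it essentially squares the number of runs.

**Theorem 3.3** *Let $n\geq 6$ and $1\le R\le n$.*

1. *In the published setting there are binary graphs $Z,Z'$ of order $n$ with*
$$P_1(Z)\le\Big(\frac{K\log^2n}{n}\Big)^{n},\qquad P_R(Z')\le\Big(\frac{KR\log^2n}{n}\Big)^{n/2}.$$
2. *For every schedule with $\tau_0\ge w^-$, including the published one, the conclusion of Theorem 3.1(3) holds with the bound $(144n)^{-n}$.*

To prepare the proofs we rescale (1). Put
$$y=x/\tau_0,\qquad h=w^-/\tau_0,\qquad \beta=w^+/w^-,\qquad q_i(t)=h\sum_{r<t}o_i(r).$$
We call $q_i(t)$ the *accumulated output* of unit $i$ and $(Aq(t))_i$ its *damage*. A unit is *silent* if its output is 0. The rule becomes $y(0)=u$ and
$$y_i(t+1)=y_i(t)+h\,e_i(t)-h\,(Ao(t))_i,\tag{3}$$
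where the *excitation* $e_i(t)$ collects the positive terms and lies between $\beta z_{ii}$ and $\beta(\deg_E+1)$.

By (2) we have $\beta\le w^+\le2/n$. Hence $a=(\deg_E+1)w^+$ satisfies $a\le2$ and $w^-\ge a+2/3$. Together with $1\le\tau_t\le\tau_0$ this gives
$$0<e_i(t)\le 3/4,\qquad h\,e_i(t)\le2,\qquad o_i(t)\ge\min\{1,y_i(t)\}.\tag{4}$$

In a binary graph $e_i=\beta(1+o_V-o_i-(Ao)_i)$. Summing (3) then yields
$$y_i(t)=u_i-1+\ell(t)-(Bq(t))_i,\tag{5}$$
where $B=(1+\beta)A+\beta I$ and the *level* $\ell(t)=1+\beta(ht+q_V(t))$ is common to all units.

## 4 Hard Graphs

A *trap* with parameters $k\ge2$ and $s$ is a binary graph made of a *target* $C$ of $k$ vertices, a *spoiler* $v$, and a *crowd* $M$ divided into $p$ *blocks* of size at most $s$. A *guarded* trap has one further vertex, a *guard*, for each block. The conflicts are exactly these:

- each vertex of $C$ is in conflict with all of $M\cup\{v\}$;
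- the vertices of a block are in conflict with each other and with its guard, if there is one.

A clique disjoint from $C$ has at most $p+1$ vertices, while $C$ together with any guards is a clique. A spoiler also occurs in the folklore bad instance for the minimum-degree greedy algorithm, and blocks of mutually conflicting vertices are used in [5].

The idea is that the crowd damages the target before the blocks extinguish themselves. The spoiler is untouched by the crowd, and it prevents the target from recovering.

**Lemma 4.1** *If $q_M(T)\ge\max\{8,2khT\}$ in a trap, then $C$ is silent at all times $t\ge T$.*

Proof: Let $i\in C$. By (3) and (4),
$$y_i(T)\le1+hT-q_M(T)\le1-q_M(T)/2<0.$$
Moreover $q_C(T)\le khT$, so $q_M(T)-q_C(T)\ge4$.

Suppose that $C$ is silent from time $T$ to time $t$. Then still $q_M(t)-q_C(t)\geq4$, and (5) gives at time $t$
$$y_v-y_i=u_v-u_i+(1+\beta)(q_M-q_C)+q_v+\beta q_i\ge3 .$$
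If $y_i(t)\le-2$, then $y_i(t+1)\le0$ by (4). Otherwise $y_v(t)>1$, so $o_v(t)=1$ and $y_i$ decreases. In both cases $i$ is silent at time $t+1$. □

**Lemma 4.2** *Let $\sigma=\max\{32s,\,8\sqrt{n(k+1)}\}$. If $u_M\ge\sigma$ in a trap, then $C$ is eventually silent. Hence the run terminates in a clique meeting $C$ with probability at most $(e\sigma/|M|)^{|M|}$.*

Proof: By (3) and (4), the output of $j\in M$ is at least $u_j$ minus its damage. That damage is at most $(k+1)ht$ plus the accumulated output of the block of $j$. Summing over $M$ gives
$$o_M(t)\ge u_M-n(k+1)ht-s\,q_M(t).$$
Suppose that $o_M(r)\ge u_M/2$ for all $r<t$ and that $q_M(t)<8$. Then $ht<16/u_M$. Each subtracted term is therefore at most $u_M/4$, and $o_M(t)\ge u_M/2$.

By induction there is a first time $T$ with $q_M(T)\ge8$, and it satisfies $q_M(T)\ge hTu_M/2\ge2khT$. So Lemma 4.1 applies. Finally,
$$\Pr[u_M<\sigma]\le\sigma^{|M|}/|M|!\le(e\sigma/|M|)^{|M|}.\qquad\square$$

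In the following proofs we may assume that $n$ is large, and for the unguarded traps that $n/R$ is large. Otherwise the asserted bounds exceed 1 by the choice of $K$.

Proof of Theorem 3.1(1): Take a guarded trap with $k=2$, $s=\lceil\sqrt n\,\rceil$ and $p=\lceil (n-3)/(s+1)\rceil$. It has a clique of size $p+2$, so every maximum clique meets $C$. Here $\sigma=O(\sqrt n)$ and $|M|=n-O(\sqrt n)$. Lemma 4.2 gives $P_1\le e^{O(n)}n^{-n/2}$. □

Proof of Theorem 3.2(1): Take an unguarded trap with
$$p=\lfloor(n/R)^{1/3}\rfloor,\qquad k=\lfloor R(p+1)\rfloor+1,\qquad s=\lceil n/p\rceil .\tag{6}$$
Since $k>R(p+1)$, every $R$-approximation meets $C$. We have $k+1\le4Rp\le4n/p^2$. Hence $\sigma\le64n/p$ and $|M|\ge n-4n/p^2\ge n/2$. Lemma 4.2 gives
$$P_R\le(128e)^n\,p^{-n}\,p^{4n/p^2}=e^{O(n)}(R/n)^{n/3}.\qquad\square$$

Proof of Theorem 3.3(1): In the published setting $1\le w^-\le3$ and $h\ge1/n$. Also $\tau_t=1$ for $t\ge t_0=\lceil\log_2n\rceil+4$. Put $T=2t_0$.

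Let $Z$ be a guarded trap with $k=2$, $s=t_0$ and $p=\lceil (n-3)/(s+1)\rceil$. Let $Z'$ be an unguarded trap with $p=\lfloor\sqrt{n/R}\rfloor$ and with $k,s$ defined from $p$ as in (6). In either graph put $\rho=4(s+k)T/n$. Then $\rho=O(n^{-1}\log^2n)$ for $Z$ and $\rho=O(\sqrt{R/n}\,\log n)$ for $Z'$. It suffices to bound the probability of success by $e^{O(n)}\rho^n$, so we may assume $\rho\le1$.

A unit $j\in M$ has at most $s+k$ conflicts. If $u_j\ge\rho$, then $x_j(t)\ge n\rho-3(s+k)T\ge1$ for $t\le T$, and so $q_j(T)\ge ht_0$. If at least $N=8n/t_0+4k$ units of $M$ have $u_j\geq\rho$, Lemma 4.1 applies and the run fails.

Success therefore has probability at most $2^n\rho^{|M|-N}$. In both graphs $|M|-N=n-O(k+n/\log n)$. Since $\rho\ge k/n$ and $(n/k)^k\le e^n$, this probability is at most $e^{O(n)}\rho^n$. □

Proof of Theorem 3.1(2): Let $Z$ consist of an isolated vertex $i$ of weight 1 and a clique $M$ of $n-1$ vertices, each of weight $1/(Rn)$. The only $R$-approximation is $\{i\}$.

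Suppose $u_M\ge4\sqrt n$. As long as $q_i\le2/\sqrt n$, we have $o_M\ge u_M-nq_i\ge2\sqrt n$, so $y_i$ falls by at least $h\sqrt n$ per step. This in turn keeps $q_i\le1/\sqrt n+h\le2/\sqrt n$. By induction $y_i\to-\infty$. Hence
$$P_R\le(4\sqrt n)^{n-1}/(n-1)!\le(K/n)^{n/2}.\qquad\square$$

Lemmas 4.1 and 4.2 need only $e_i\le1$ and $he_i\le2$ from the connection weights. So Theorems 3.1(1) and 3.2(1) persist if the first two conditions in (2) are relaxed to $0<(\deg_E+1)w^+\le\min\{w^-,2\tau_0\}$. Lemma 4.2 also shows that, for large $n$ and $n/R$, every start in $[1/4,3/4]^n$ fails on these graphs.

## 5 Guarantees for All Graphs

For $X\subseteq V$ and $0<\varepsilon\le1/16$, let $\mathcal B(X,\varepsilon)$ be the box of all $u\in[0,1]^n$ with $u_i\ge15/16$ on $X$ and $u_j\le\varepsilon$ outside $X$. Its volume is at least $\varepsilon^n$.

In a run from this box, call $i\in X$ *intact* as long as its damage is at most $1/16$. An intact unit has output at least $7/8$. For $j\notin X$, let $\nu_j(t)$ be the number of intact units in conflict with $j$. This number is nonincreasing in $t$. Let $\bar o$ and $\bar q$ be $o$ and $q$ with the coordinates in $X$ set to zero. By (3) and (4),
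$$y_j(t+1)\le y_j(t)-h\nu_j(t)/8-h(A\bar o(t))_j\qquad\text{if }\nu_j(t)\ge1.\tag{7}$$

Proof of Theorems 3.1(3) and 3.3(2): Start in $\mathcal B(C,\varepsilon)$. Since $C$ is maximal, (7) gives $y_j(t)\le\varepsilon-ht/8$ for every $j\notin C$, as long as all of $C$ is intact. During this period $j$ has positive output at no more than $8\varepsilon/h$ times $t\ge1$. Hence $q_j\le h\varepsilon+8\varepsilon$ for any schedule, and $q_j\le h\varepsilon+8\varepsilon^2$ at constant temperature.

For Theorem 3.3(2) we have $h\le1$ and take $\varepsilon=1/(144n)$. For Theorem 3.1(3) we have $h\le1/n$ and take $\varepsilon=1/(16\sqrt n)$. In both cases $\bar q_V\le1/16$, so by induction $C$ stays intact forever. The other units fall silent, and the inputs $\theta_i>0$ drive the outputs on $C$ to 1. □

*For the rest of this section $Z$ is binary, the temperature is constant, and $h\le1/n$.*

For Theorem 3.2(2) we must allow a larger $\varepsilon$, and then the chosen set $X$ may be destroyed. We need three lemmas. The first is proved in the appendix.

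**Lemma 5.1** *For almost every $u$ the run terminates.*

**Lemma 5.2** *Consider a run from $\mathcal B(X,\varepsilon)$ and a time $T$ with $y_j(T)\le\varepsilon$ for all $j\notin X$. The total damage done from time $T$ on, by units outside $X$ to units that are still intact, satisfies*
$$\sum_{j\notin X}\sum_{t\ge T}h\,\nu_j(t)\,o_j(t)\le\big(8\varepsilon+|X|/n\big)\,\bar o_V(T).$$

Proof: Fix $j$. By (7), the times $t\ge T$ with $\nu_j(t)o_j(t)>0$, if there are any, form a finite interval $[T,T']$ on which $o_j(t)\le o_j(T)$. As $y_j(T')>0$, (7) also gives $\sum_{T\le t<T'}h\nu_j(t)\le8\varepsilon$. The remaining term satisfies $h\nu_j(T')\le|X|/n$. □

The third lemma is the main tool. It says that large activity early in a run forces a large final clique, even if all the units that were active are later switched off. Its last step is in the spirit of the monotonicity argument for fictitious play in [14].

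**Lemma 5.3** *If a run from any $u\in[0,1]^n$ terminates in $F$, then $q_V(t)\le200\,|F|$ whenever $ht\le1$.*

Proof: Call unit $j$ *locked* at time $t$ if all units in conflict with $j$ are silent and $o_j(t)\ge e_j(t)$. Let $t_j\le\infty$ be the first such time. We proceed in five steps.

(i) *A locked unit stays locked.* If $j$ is locked, then $e_j=\beta(1+o_V-o_j)$. A unit $i$ in conflict with $j$ has $e_i\le e_j\le o_j$, so it stays silent. The output of each neighbor of $j$ grows by at most $h(e_j+\beta o_j)$, while $y_j$ grows by $he_j$. If $o_j(t+1)=1$, we are done by (4). Otherwise $\beta\deg_E\le1-\beta$ gives
$$o_j(t+1)-e_j(t+1)\ge o_j-e_j+he_j-h(1-\beta)(e_j+\beta o_j)\ge(1-h\beta)(o_j-e_j)\ge0 .$$
It follows that $t_j<\infty$ exactly for $j\in F$.

(ii) *If $t<t_j$, then $y_j(t)\le4$.* Suppose $y_j(t)>4$. Consider the last time before $t$ with $y_j\le1$, and let $r$ be the first later time with $y_j(r+1)>y_j(r)$. Then $r<t$ and $y_j(r)\le1+h$. Since $y_j$ increases at time $r$, every $i$ in conflict with $j$ has $y_i(r)<3/4$.

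Unit $j$ gains at most $3h/4$ per step, so $h(t-r)\ge3$. Throughout $[r,t]$ we have $o_j=1$, so each such $y_i$ falls by at least $h/4$ per step. Thus $j$ is locked at time $t$.

(iii) *For $j\in F$ we have $q_j(t_j)+(Aq(t_j))_j\le3\ell(t_j)$.* Since $y_j(t_j)>0$, the second term is at most $\ell(t_j)$ by (5). For the first term put $\psi=(1+\beta)q_j-\ell$. Then $\psi(0)=-1$ and
$$\psi(t+1)-\psi(t)=h\big(o_j-\beta(1+o_V-o_j)\big)\le h .$$
If $\psi(t)\ge0$, all units in conflict with $j$ are silent by (5). The increment is then $h(o_j-e_j)$, which is negative for $t<t_j$. Hence $\psi(t_j)\le h$ and $q_j(t_j)\le2\ell(t_j)$.

(iv) *Two estimates of a quadratic form.* Stop each accumulated output when its unit locks, that is, put $\tilde q_j(t)=q_j(\min\{t,t_j\})$. Define
$$S(t)=\tilde q_V(t),\qquad \Delta_t=\ell(t)-\ell(t-1),\qquad \Gamma(t)=\sum_{r=1}^tS(r)\Delta_r,\qquad L(t)=\sum_{j:\,t_j\le t}3\ell(t_j),$$
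and let $Q(t)=\tilde q(t)^{\top}B\,\tilde q(t)$.

Let $d=\tilde q(r+1)-\tilde q(r)$. If $d_i>0$, then $y_i(r)>0$, and so $(B\tilde q(r))_i\le\ell(r)$ by (5). Also $(Bd)_i\le2hn\le2$. Hence
$$Q(r+1)-Q(r)\le2(\ell(r)+1)\,(S(r+1)-S(r)).$$
Summation by parts gives
$$Q(t)\le2(\ell(t)+1)S(t)-2\Gamma(t).\tag{8}$$

Let $U$ be the set of units that, at time $t$, are neither locked nor in conflict with a locked unit. For $i\in U$, (5) and (ii) give $(B\tilde q(t))_i=(Bq(t))_i\ge\ell(t)-5$. By (i) and (iii), $\tilde q_{V\setminus U}(t)\le L(t)$. Therefore
$$Q(t)\ge(\ell(t)-5)\,\tilde q_U(t)\ge(\ell(t)-5)S(t)-\ell(t)L(t).\tag{9}$$
With $\lambda=\ell+7$, inequalities (8) and (9) imply $S(t)\ge2\Gamma(t)/\lambda(t)-L(t)$.

(v) *Summation over time.* Insert the last inequality into $\Gamma(t-1)=\Gamma(t)-S(t)\Delta_t$, and use $1-2\Delta_t/\lambda(t)\le\lambda(t-1)^2/\lambda(t)^2$. This gives
$$\frac{\Gamma(t-1)}{\lambda(t-1)^2}\le\frac{\Gamma(t)}{\lambda(t)^2}+\frac{L(t)\Delta_t}{\lambda(t-1)^2}.\tag{10}$$
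We have $h\beta\le\Delta_t\le h\beta(n+1)\le1$ and $\lambda\ge8$, so
$$\frac{\Delta_t}{\lambda(t-1)^2}\le\frac98\Big(\frac1{\lambda(t-1)}-\frac1{\lambda(t)}\Big).$$
The sum of these quantities over $t\ge\max\{t_j,1\}$ is at most $9/(8\ell(t_j))$. Hence each $j\in F$ contributes at most $27/8<4$ to the sum over $t$ of the last term in (10).

The run terminates, so $S$ is bounded. Since $\lambda\to\infty$, it follows that $\Gamma/\lambda^2\to0$. Summing (10) now shows that $\Gamma\le4|F|\lambda^2$ at all times.

Finally let $ht\le1$. Then $\lambda(t)\le8+\beta(n+1)\le11$. Choose $t'$ with $22\le\lambda(t')\le23$. We obtain $11S(t)\le\Gamma(t')\le4\cdot23^2|F|$, and therefore $q_V(t)\le S(t)+|F|\le200|F|$. □

Proof of Theorem 3.2(2): Let $C$ be a maximum clique and $k=|C|$. If $k\le R$, then $P_R=1$ by Lemma 5.1. Assume $k>R$ and put
$$\eta=10^{-6}\delta,\qquad\varepsilon=\eta(R/n)^{1/3}\le\eta,\qquad m=\lceil n\varepsilon^2/\eta\rceil\le n .$$
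By Lemma 5.1 it suffices to find $X$ such that every terminating run from $\mathcal B(X,\varepsilon)$ ends in a clique of size at least $k/R$. A unit that stays intact forever belongs to the final clique. For $X=C$ it is therefore enough that at most $\delta k/2$ units are *lost*, meaning that they cease to be intact.

*Case 1: $m<501k$.* Take $X=C$. Only units outside $C$ can damage $C$. By Lemma 5.2 with $T=0$, the number of lost units is at most
$$16(8n\varepsilon^2+k\varepsilon)\le16(8\cdot501+1)\eta k\le\delta k/2 .$$

In the other two cases $m\ge501k$. Then $m\le2n\varepsilon^2/\eta$, and so
$$m\varepsilon\le2\eta^2R.\tag{11}$$
Call a set $Y$ of $m$ vertices *sparse* if $(\chi^Y)^{\top}A\chi^Y\le96\varepsilon m^2$.

*Case 2: there is no sparse set.* Take $X=C$, and let $T$ be the first time with $\bar o_V(T)\le m\varepsilon$. We show by induction that $\bar q_V(t)\le1/32$ for all $t\le T$.

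Let $1\le t\le T$, and suppose the claim holds before time $t$. Then all of $C$ is intact before time $t$, and (7) gives
$$y_j(r)\le\varepsilon-hr/8-(A\bar q(r))_j\qquad(j\notin C,\ r\le t).\tag{12}$$
Thus $o_j(r)\le\varepsilon$, and $o_j(r)>0$ implies $(A\bar q(r))_j<\varepsilon$. Hence
$$\bar q(t)^{\top}A\bar q(t)=\sum_{r<t}h\,\bar o(r)^{\top}\big(2A\bar q(r)+hA\bar o(r)\big)\le3\varepsilon\,\bar q_V(t).$$
For $r<t$ we have $\bar o_V(r)>m\varepsilon\ge m\,\bar o_j(r)$. So the vector $\xi=m\bar q(t)/\bar q_V(t)$ lies in $[0,1]^n$, has sum $m$, and satisfies $\xi^{\top}A\xi\le3\varepsilon m^2/\bar q_V(t)$.

We round $\xi$ by shifting weight, as in the Motzkin–Straus theorem [15] and in pipage rounding [1]. If $\xi$ is not a 0-1 vector, it has two fractional coordinates. Along the line that moves weight between them, $\xi^{\top}A\xi$ is concave. So one of the two can be made integral without increasing the form. Repeating this yields a set $Y$ of size $m$ with
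$$(\chi^Y)^{\top}A\chi^Y\le3\varepsilon m^2/\bar q_V(t).$$
Since $Y$ is not sparse, $\bar q_V(t)<1/32$. This completes the induction.

By (12), $T$ is finite and Lemma 5.2 applies at time $T$. To be lost, a unit must receive further damage exceeding $1/32$ while it is intact. By (11) and $R<k$, the number of lost units is at most
$$32(8\varepsilon+k/n)m\varepsilon\le32(16\eta^3R+\eta k)\le\delta k/2 .$$

*Case 3: there is a sparse set.* Take it as $X$, and put $t=\lceil500k/(Rmh)\rceil$. Since $h\le1/m$ and $k>R$,
$$\frac{500k}{Rm}\le ht\le\frac{501k}{Rm}\le\frac1R .$$
By (11), the damage done within $X$ before time $t$ is at most $96\varepsilon m^2ht\le192\eta^2m$. By Lemma 5.2, the damage done to intact units from outside $X$ is at most $8n\varepsilon^2+m\varepsilon\le9\eta m$.

So at most $16(192\eta^2+9\eta)m\le m/2$ units are lost by time $t$. The others give
$$q_V(t)\ge\frac m2\cdot\frac78\,ht>\frac{200k}{R}.$$
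By Lemma 5.3 the final clique has at least $k/R$ vertices. □

## 6 Conclusion

We have determined, up to a factor $e^{O(n)}$, the worst-case number of uniform random restarts of the HCN at constant temperature $\tau\ge nw^-$. It is $n^{n/2}$ for exact solutions, and for approximate solutions of weighted instances. It is $(n/R)^{n/3}$ for $R$-approximations in binary graphs with $2\le R\le n$. On binary graphs, neither retuning the admissible weights nor annealing lowers these exponents.

The bounds depend on the initial distribution. A uniformly random corner of the cube reaches any given maximal clique with probability at least $2^{-n}$, so an improvement of the worst case has to come from the start or from the dynamics. We have not analyzed noise injected throughout the run, or typical random graphs.

## Appendix: Termination

We prove Lemma 5.1. Step (i) adapts the error-bound method of Luo and Tseng [13]; a related convergence theorem in continuous time is given in [4]. Step (ii) follows the usual scheme for avoiding saddle points [11], with a monotone indefinite form as in [12] taking the place of the stable manifold theorem.

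Write the dynamics as $y(t+1)=y(t)+g(o(t))$, where $g(o)=Go+\theta/\tau$ and $G=(w_{ij}/\tau)$ has zero diagonal. Then $\|G\|\le(n-1)h<1$. Let $E(o)=-\frac12o^{\top}Go-\theta^{\top}o/\tau$.

(i) *The outputs converge geometrically.* Put $d=o(t+1)-o(t)$ and $D_t=g(o(t))^{\top}d$. The transfer function is monotone and 1-Lipschitz, so $g_id_i\ge d_i^2$ for each $i$. Thus
$$E(o(t))-E(o(t+1))=D_t+\tfrac12d^{\top}Gd\ge D_t/2\ge\|d\|^2/2 .$$
So $E(o(t))$ decreases to a limit $E_\infty$, and $D_t\to0$.

For each $i$, either $g_i=d_i$ or one of $o_i(t),o_i(t+1)$ lies in $\{0,1\}$. Hence $o(t)$ satisfies one of the equations $g_i(o)=0$, $o_i=0$, $o_i=1$ up to an error $|d_i|$. Choosing one such equation for each $i$ gives one of $3^n$ linear systems. Since $d\to0$, for large $t$ this system is solvable and has a solution $\hat o$ with $\|\hat o-o(t)\|=O(\|d\|)$. The constants here may depend on the network. It follows that
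$$|E(\hat o)-E(o(t))|\le\sum_i|g_i|\,|\hat o_i-o_i(t)|+O(\|d\|^2)=O(D_t).$$

The solutions of such a system are the critical points of $E$ on an affine subspace, so $E$ is constant on them. Thus $E(\hat o)$ takes finitely many values, and it equals $E_\infty$ for large $t$. We obtain
$$E(o(t))-E_\infty=O\big(E(o(t))-E(o(t+1))\big).$$
Hence $E(o(t))-E_\infty$ and $\|d\|$ decay geometrically. So $o(t)$ tends geometrically to a limit $o^*$, and $y(t)-t\,g(o^*)$ converges.

(ii) *Runs that do not terminate start in a null set.* Let $J$ be the set of units whose output is neither eventually 0 nor eventually 1. For $i\in J$, step (i) shows that $g_i(o^*)=0$ and that $y_i(t)$ converges to a point of $[0,1]$.

If all outputs other than $o_i$ are 0 or 1, then $g_i<0$ when a unit in conflict with $i$ has output 1, and $g_i>0$ otherwise. This excludes $|J|=1$. It also shows that $J=\emptyset$ means termination in a maximal clique.

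Fix $J$ with $|J|\ge2$ and a 0-1 vector on $V\setminus J$. Let $\mathcal N\subseteq\mathbb R^n$ be the Borel set of states whose run has these outputs outside $J$ at all times, and whose coordinates in $J$ converge to points of $[0,1]$. The principal submatrix $H$ of $G$ on $J$ is nonzero and has trace zero. So it has an eigenvector $\phi$ with a positive eigenvalue.

Suppose two states of $\mathcal N$ differ by a nonzero multiple of $\phi$. Let $a(t)$ and $b(t)$ be the differences of their states and of their outputs, restricted to $J$. Then $a(t+1)=a(t)+Hb(t)$, so $a(t)$ stays in the range of $H$. With the pseudo-inverse $H^\dagger$, the form $a^{\top}H^\dagger a$ is positive at time 0. Its increments are $2a^{\top}b+b^{\top}Hb\ge0$, because $a^{\top}b\ge\|b\|^2$ and $\|H\|<1$.

On the other hand, $a(t)$ and $b(t)$ have a common limit. It lies in both the range and the kernel of $H$, so it is zero. This is a contradiction. Every line parallel to $\phi$ thus meets $\mathcal N$ at most once, and $\mathcal N$ is null by Fubini's theorem.

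Every run that does not terminate enters one of these finitely many null sets. The update map has finitely many affine pieces, each invertible because $\|G\|<1$. Hence preimages of null sets under all its iterates are null. □
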